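# THE COST OF MANY ROOTS IN MINIMUM-COST K-OUTCONNECTED SUBGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spanning subgraph that is $k$-outconnected from $q$ given roots can be found within $2q$ times the minimum cost by treating the roots one at a time. We ask whether the roots can share this cost. If a $(k-1)$-connected spanning subgraph is free and there are at least $6(k-1)^2$ vertices, then they can: the undirected problem is equivalent, within a constant factor, to the directed Steiner tree problem with $q$ terminals. If the free subgraph is only $(k-1)$-outconnected from the roots, then they cannot: for every fixed $q\ge2$ and $\epsilon>0$, with $k$ part of the input, a guarantee of $q-\epsilon$ is NP-hard to achieve. This is tight within a factor of two for graphs, and exactly tight for digraphs.

*Key words and phrases.* approximation algorithm, directed Steiner tree, hardness of approximation, integrality ratio, $k$-outconnected graph, 3-critical graph.

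## 1. Introduction

Consider a simple graph $G=(V,E)$ on $n$ vertices, with nonnegative edge costs $c_e$. A spanning subgraph is *$k$-outconnected* from a *root* $r$ if it has $k$ openly disjoint paths from $r$ to each other vertex. In the *mincost $(q,k)$-OC* problem we are given $k$ and a set $R=\{r_1,\dots,r_q\}$ of roots, and we seek a cheapest spanning subgraph that is $k$-outconnected from every root.

Cheriyan, Vempala and Vetta [7] raise the connectivity of a graph from $\ell$ to $\ell+1$ by solving such a problem with three roots. They pay a factor of 2 for each root, which explains the 6 in their guarantee. The same method gives $2q$ for any $q$. This is wasteful for $q\ge k$, because the problem is then to find a $k$-connected spanning subgraph, and Belgi and Nutov [3] give a guarantee of 23 for that. Must one pay for each root when $q<k$? And does it help that the graph being augmented is $\ell$-connected, as it is in [7]?

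The two questions turn out to be linked. Suppose that $G$ has an $\ell$-connected spanning subgraph of cost zero, that $k=\ell+1$, and that $n\ge6\ell^2$. We show that a guarantee $\rho$ for directed Steiner trees with $q$ terminals gives a guarantee $12\rho+7$ for our problem, and that our problem contains the Steiner problem (Theorems 3.4 and 3.5). In particular, we obtain the guarantee $O(q^\epsilon)$ in polynomial time for every fixed $\epsilon>0$, and the guarantee 19 in time $3^qn^{O(1)}$.

Now suppose that the free subgraph is only $\ell$-outconnected from each root. Then, for every fixed $q\ge2$ and with $k$ part of the input, the guarantee $q-\epsilon$ is NP-hard, in both graphs and digraphs. When $q$ is also part of the input, the guarantee $2^{(\log n)^{1-\epsilon}}$ is impossible unless NP has quasi-polynomial time algorithms (Theorem 4.5). The setpair relaxation has integrality ratio at least $q$, and its ratio exceeds $q/4$ already for $k=O(q^2\log q)$ (Theorem 4.2). For graphs we leave a gap between $q$ and $2q$.

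The multi-root problem was studied by Cheriyan, Jordán and Nutov [6], who obtained constant guarantees for metric and for uniform costs, and by Nutov [16], who improved on $2q$ for requirements at most three. For graphs with general costs, we know of no earlier lower bound that grows with $q$, and no earlier $o(q)$ guarantee for arbitrary roots in the setting of Theorem 3.4. (For the special roots used in [7], the step is ordinary connectivity augmentation, and [2] gives $17/3$.) The closest hardness result is due to Liao, Chen, Laekhanukit and Zhang [14]. It is a bound of $\Omega(q/\log q)$, assuming $\mathrm{NP}\ne\mathrm{ZPP}$, for connecting one source to $q$ terminals by $k$ paths each. In digraphs that problem reduces to ours: reverse the arcs, and add free arcs from $k$ copies of the source to all vertices. So for digraphs our contribution is the exact threshold. In graphs this reduction fails, since free edges can be used backwards.

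Like the algorithm of [7], ours relies on Mader's theorem on 3-critical graphs [15], but we use his three vertices only to orient the separators. Describing minimum cuts by the closed sets of a digraph goes back to Picard and Queyranne [17]. The lower bounds use a two-clique encoding of digraphs in the style of Lando and Nutov [13], modified so that each root sees a different digraph. They also use the layered label cover of Dinur, Guruswami, Khot and Regev [8], in a chain form similar to that of [4].

## 2. Notation and preliminary results

All instances are assumed to be feasible. A *separator* is a vertex set whose deletion leaves a disconnected graph.

**2.1. A linear programming relaxation.** A *setpair* $W=(W_t,W_h)$ consists of two disjoint nonempty vertex sets. Let $\delta(W)$ be the set of edges between them (in a digraph, the arcs from $W_t$ to $W_h$). The relaxation $P(R,k)$ minimizes $\sum_e c_ex_e$ subject to $0\le x\le1$ and

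$$x(\delta(W))\ \ge\ k-(n-|W_t\cup W_h|)\qquad\text{whenever } W_t\cap R\neq\emptyset .$$

A subgraph that is $k$-outconnected from $r$ satisfies all the constraints with $r\in W_t$.

**Theorem 2.1** ([10, 12]; see the proof of [7, Theorem 2.2]). *For one root $r$, a solution can be found in polynomial time whose cost is at most the value of $P(\{r\},k)$ in a digraph, and at most twice that value in a graph.*

Taking unions gives the guarantee $q$ for digraphs and $2q$ for graphs, both relative to $P(R,k)$.

**2.2. Separators.**

**Lemma 2.2.** *A graph $H$ is $k$-outconnected from $r$ if and only if every other vertex has degree at least $k$ and every separator of size less than $k$ contains $r$.*

*Proof.* Necessity is clear. Suppose that there are fewer than $k$ openly disjoint paths from $r$ to $v$. If $rv$ is not an edge, apply Menger's theorem. Otherwise, a set $S$ of at most $k-2$ vertices separates $r$ from $v$ in $H-rv$. Then either $v$ has degree less than $k$, or $S\cup\{v\}$ separates a neighbour of $v$ from $r$. □

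**Theorem 2.3** (Mader [15], in the form used in [7]). *A graph with vertex connectivity $\ell\geq1$ and at least $6\ell^2$ vertices has three vertices that lie in no common separator of size $\ell$.*

**2.3. Steiner trees and label cover.** The *directed Steiner tree* problem asks for a cheapest subdigraph in which a given source reaches $q$ given terminals. It has a polynomial-time $O(q^\epsilon)$-approximation for every fixed $\epsilon>0$ [5], and an exact algorithm with running time $3^qn^{O(1)}$ [9].

A *label cover* instance is a bipartite graph with edge set $\mathcal E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. Write $e'$ and $e''$ for the left and right ends of $e$. A labelling $g$ of the vertices *satisfies* $e$ if $\pi_e(g(e'))=g(e'')$. The *value* is the largest fraction of edges satisfied by one labelling.

**Theorem 2.4** ([1, 18]). *Given a 3SAT formula of size $N$ and $0<\eta\le1/2$, one can construct in time $N^{O(\log(1/\eta))}$ a label cover instance whose value is 1 if the formula is satisfiable, and at most $\eta$ otherwise.*

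**2.4. Graphs made of two cliques.** Suppose that $V(H)$ is partitioned into cliques $I$ and $K$, with $|I|=k$ and $|K|>k$. For $A\subseteq I$, let $\Gamma(A)$ be the set of neighbours of $A$ in $K$. The *directed version* of $H$ has both arcs for each clique edge, and its other edges are directed from $K$ to $I$.

**Lemma 2.5.** *Let $r\in K$ and $d\in\{0,1\}$. Then $H$ is $(k-d)$-outconnected from $r$ if and only if $|\Gamma(A)|\ge|A|-d$ for every $A\subseteq I$ with $r\notin\Gamma(A)$. The same holds for the directed version.*

*Proof.* If $A$ violates the condition, then $(I-A)\cup\Gamma(A)$ has fewer than $k-d$ vertices and separates $r$ from $A$.

Suppose that the condition holds. By the defect form of Hall's theorem, all but at most $d$ of the non-neighbours of $r$ in $I$ can be matched into $K-r$. Hence there are $k-d$ paths of length one or two from $r$ to distinct vertices of $I$, disjoint except at $r$, and each meeting $I$ only at its end. For any $v\in I$, extend those that do not end at $v$ by an edge to $v$. For $v\in K-r$, the clique $K$ supplies $k$ paths. □

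## 3. The algorithm and its analysis

In this section $G$ is undirected and has a spanning subgraph $H_0$ of cost zero and connectivity $\ell\ge1$. We assume that $k=\ell+1$ and $n\ge6\ell^2$. The edges outside $H_0$ are called *links*, and $\mathrm{opt}$ is the optimal cost. We are given a $\rho$-approximation algorithm for directed Steiner trees with $q$ terminals.

For $A\subseteq V$, let $N(A)$ be the set of neighbours of $A$ in $H_0$ that lie outside $A$. Put $A^+=A\cup N(A)$ and $A^*=V-A^+$. We call $A$ a *fragment* if $A$ and $A^*$ are nonempty and $|N(A)|=\ell$. Then $A^*$ is also a fragment, and $N(A^*)=N(A)$. A link *covers* $A$ if it joins $A$ to $A^*$. A fragment is *required* if $R\not\subseteq N(A)$. By Lemma 2.2, a set of links is feasible exactly when it meets every vertex of degree $\ell$ and covers every required fragment.

The algorithm first buys a cheapest set of links meeting all vertices of degree $\ell$. This is an edge cover problem, and its cost is at most $\mathrm{opt}$. It then finds three vertices as in Theorem 2.3 by trying all triples. For each of the three vertices $w$, it covers the required members of

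$$\mathcal F=\{A: A\text{ is a fragment and } w\in A^*\}.$$

We now fix $w$ and describe this step.

**Lemma 3.1.** *If $A,B\in\mathcal F$ intersect, then $A\cap B$ and $A\cup B$ belong to $\mathcal F$, and $(A\cap B)^+=A^+\cap B^+$.*

*Proof.* We have $(A\cap B)^+\subseteq A^+\cap B^+$ and $(A\cup B)^+=A^+\cup B^+$. Hence $|N(A\cap B)|+|N(A\cup B)|\le2\ell$. Both neighbourhoods separate a nonempty set from $w$, so both have size at least $\ell$. Thus equality holds throughout. □

Replace each link by two opposite *link arcs* of the same cost. A link arc $(u,v)$ *covers* $A$ if $u\in A$ and $v\in A^*$. The two orientations of an optimal solution form a set $J^*$ that covers all required members of $\mathcal F$, and $c(J^*)=2\,\mathrm{opt}$.

For a vertex $u$, let $A_u$ be the smallest member of $\mathcal F$ containing $u$. For a link arc $e=(u,v)$, let $A_e$ be the smallest $A\in\mathcal F$ with $u\in A$ and $v\in A^+$. By Lemma 3.1, each of these is unique if it exists. It is found from the minimum $u$–$w$ vertex cut closest to $u$, in $H_0$ or in $H_0+uv$, respectively.

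Define a digraph $D$ whose nodes are the vertices, the link arcs, and new nodes $t,t_1,\dots,t_q$. Its arcs are as follows.

- Each link arc $e=(u,v)$ gives an arc from $u$ to $e$ of cost $c_e$. We identify this arc with $e$.
- Each vertex or link arc $x$ has free arcs to all vertices of $A_x$. If $A_x$ does not exist, then $x$ has a free arc to $t$.
- There are free arcs to $t_i$ from $t$ and from every vertex of $\{r_i\}^+$.

For a set $J$ of link arcs, let $D_J$ consist of $J$ and the free arcs.

**Lemma 3.2.** (a) *$J$ covers every $A\in\mathcal F$ with $A\cap R\ne\emptyset$ if and only if every root reaches $t$ in $D_J$.*

(b) *$J$ covers every $A\in\mathcal F$ with $A^*\cap R\neq\emptyset$ if and only if every vertex reaches all of $t_1,\dots,t_q$ in $D_J$.*

*Proof.* Let $X(u)$ be the set of vertices reachable from $u$ in $D_J$.

First suppose that $u\in A\in\mathcal F$ and that $J$ does not cover $A$. Let $x$ be a vertex of $A$, or a member of $J$ with tail in $A$. Then $A_x$ exists and is contained in $A$. Hence $u$ does not reach $t$, and $X(u)\subseteq A$.

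Conversely, suppose that $u$ does not reach $t$. Then $X(u)$ is the union of the sets $A_x$ over the vertices and link arcs $x$ reachable from $u$. List these nodes in the order of a search from $u$. Each set $A_x$ after the first meets an earlier one, either in the vertex $x$ or in the tail of the link arc $x$. So $X(u)\in\mathcal F$ by Lemma 3.1. If $e\in J$ has its tail in $X(u)$, then its head lies in $A_e^+\subseteq X(u)^+$. Thus $J$ does not cover $X(u)$.

Part (a) follows by taking $u$ to be a root. Part (b) follows because $r_i\in A^*$ exactly when $A$ is disjoint from $\{r_i\}^+$. □

**Lemma 3.3.** *With polynomially many calls to the Steiner tree algorithm, we can cover the required members of $\mathcal F$ at cost at most $(2\rho+1)\,c(J^*)$.*

*Proof.* Condition (a) of Lemma 3.2 is a Steiner tree problem in the reverse of $D$, with source $t$ and terminal set $R$. We satisfy it at cost at most $\rho\,c(J^*)$.

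For condition (b), let $D'=D-\{t_1,\dots,t_q\}$. Every node of $D'$ reaches all the $t_i$ in $D_{J^*}$. For each node $x$ of $D'$, compute a $\rho$-approximate Steiner tree $T_x$ in $D$ from $x$ to $t_1,\dots,t_q$. Add to $D'$ a new node $\omega$, with an arc $(x,\omega)$ of cost $c(T_x)$ for each $x$. Find a cheapest spanning arborescence directed towards $\omega$. Buy its link arcs, together with those of $T_x$ for each arc $(x,\omega)$ that it uses. Then condition (b) holds, and we have paid at most the cost of the arborescence.

To bound this cost, pick one node $x_C$ from each sink strong component $C$ of $D_{J^*}-\{t_1,\dots,t_q\}$. In this digraph every node reaches some $x_C$, so there is a spanning branching towards these nodes of cost at most $c(J^*)$. In $D_{J^*}$, the node $x_C$ reaches all the $t_i$ using only arcs with tails in $C$. The components are disjoint, so $\sum_C c(T_{x_C})\le\rho\,c(J^*)$. Hence the arborescence costs at most $(\rho+1)\,c(J^*)$. □

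**Theorem 3.4.** *Suppose that the graph $G$ has an $\ell$-connected spanning subgraph of cost zero, where $\ell\geq 1$ and $n\ge6\ell^2$. Then the mincost $(q,\ell+1)$-OC problem can be approximated within $12\rho+7$, in polynomial time apart from polynomially many calls to a $\rho$-approximation for directed Steiner trees with $q$ terminals.*

*Proof.* If the free subgraph is $(\ell+1)$-connected, there is nothing to do. Otherwise run the algorithm above. For a required fragment $A$, one of the three vertices $w$ lies outside $N(A)$. Then $A$ or $A^*$ is a required member of the family for $w$, so $A$ is covered. The total cost is at most $\mathrm{opt}+3(2\rho+1)\cdot2\,\mathrm{opt}$. □

**Theorem 3.5.** *The directed Steiner tree problem with $q$ terminals reduces, with costs preserved, to the problem of Theorem 3.4 with $q$ roots.*

*Proof.* Let the digraph have $k$ nodes and source $s$. We may assume that it is simple, that no arc enters $s$, and that $s$ is not a terminal. Take a free clique $I$ with a vertex $a_v$ for each node $v$. Take a free clique $K$ of size $6k^2$ containing a vertex $y_v$ for each node $v\ne s$, and add the free edges $a_vy_v$. This graph is $(k-1)$-connected. Each arc $(u,v)$ gives a link $a_uy_v$ of the same cost. The roots are the vertices $y_v$ with $v$ a terminal.

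For a node set $S$, the set $A=\{a_v:v\in S\}$ has $|\Gamma(A)|<|A|$ exactly when $s\in S$ and no chosen arc leaves $S$. In that case, $y_v\notin\Gamma(A)$ exactly when $v\notin S$. By Lemma 2.5, a set of links is feasible if and only if its arcs connect $s$ to all terminals. □

Thus the known polylogarithmic hardness of directed Steiner trees [11] applies even in this setting.

## 4. The lower bounds and their analysis

**4.1. One digraph for each root.** An instance of the *$q$-path problem* consists of a set $\Lambda$ of $m$ *elements* and digraphs $D_1,\dots,D_q$ on $\Lambda\cup\{s,t\}$. Each digraph has an $s$–$t$ path, and none has the arc $(s,t)$. A set $F\subseteq\Lambda$ *serves* $i$ if it contains the interior of an $s$–$t$ path of $D_i$. We seek a smallest set that serves every $i$.

Given such an instance and any $k\ge(q+1)m+q^2$, we build a graph from two free cliques.

- The clique $I$ has $k$ vertices. It contains vertices $a_\lambda$ and $u_{i,\lambda}$ for $\lambda\in\Lambda$ and $1\le i\le q$, and disjoint sets $Z_1,\dots,Z_q$ of $q$ further vertices each. Its remaining vertices are *spare*.
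- The clique $K$ has $6k^2$ vertices. It contains the roots, and vertices $y_\lambda,b_\lambda$ for $\lambda\in\Lambda$.

The free edges between the cliques are as follows.

1. Join $a_\lambda$ to $y_\lambda$, and join $u_{i,\lambda}$ to $b_\lambda$.
2. For an arc $(s,\mu)$ of $D_i$, join all of $Z_i$ to $y_\mu$. For an arc $(\lambda,\mu)$ of $D_i$ within $\Lambda$, join $u_{i,\lambda}$ to $y_\mu$. For an arc $(\lambda,t)$ of $D_i$, join $u_{i,\lambda}$ to $r_i$.
3. Join every $u_{i,\lambda}$ and every vertex of $Z_i$ to all roots other than $r_i$. Join every spare vertex to all roots.

The only other edges are the links $a_\lambda b_\lambda$, each of cost 1. Rule 3 hides from each root the digraphs of the other roots. For $F\subseteq\Lambda$, let $H_F$ consist of the free edges and the links indexed by $F$.

**Lemma 4.1.** *The graph $H_\emptyset$ is $(k-1)$-outconnected from every root. The graph $H_F$ is $k$-outconnected from $r_i$ if and only if $F$ serves $i$. Both statements also hold for the directed version.*

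*Proof.* We apply Lemma 2.5 to $H_F$. By rules 2 and 3, the sets $A\subseteq I$ with $r_i\notin\Gamma(A)$ are exactly those of the form

$$A=\{a_\lambda:\lambda\in P\}\cup\{u_{i,\lambda}:\lambda\in Q\}\cup Z,$$

where $P,Q\subseteq\Lambda$, $Z\subseteq Z_i$, and no element of $Q$ has an arc to $t$ in $D_i$.

The set $\Gamma(A)$ contains $y_\lambda$ for $\lambda\in P$ and $b_\lambda$ for $\lambda\in Q$. If $Z\neq\emptyset$, it also contains the $q-1$ roots other than $r_i$. Hence $|\Gamma(A)|\ge|A|-1$, which proves the first statement.

Equality holds exactly when $Z=Z_i$ and $\Gamma(A)$ contains nothing else. The latter condition says that

$$P\cap F\subseteq Q,\quad\text{and } P\text{ contains every element entered by an arc of } D_i \text{ from } Q\cup\{s\}.\tag{$*$}$$

Suppose that $(*)$ holds and that $F$ contains the interior of an $s$–$t$ path of $D_i$. By induction along the path, its interior lies in $Q$. This is impossible, since its last element has an arc to $t$.

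Conversely, suppose that $F$ does not serve $i$. Let $Q$ be the set of elements of $F$ reachable from $s$ through $F$ in $D_i$, and let $P$ be the set of elements entered from $Q\cup\{s\}$. No element of $Q$ has an arc to $t$, and $(*)$ holds. So Hall's condition fails for $r_i$. □

**4.2. The integrality ratio.**

**Theorem 4.2.** *Let $q\ge2$. In both graphs and digraphs, the supremum of the integrality ratio of $P(R,k)$, over all $k$ and all instances with $q$ roots, is at least $q$. Moreover, for every $k\ge3q^2\lceil\log_2q\rceil$ some instance with $q$ roots has ratio greater than $q/4$.*

*Proof.* Suppose that each $D_i$ consists of $p$ paths from $s$ to $t$ whose interiors partition $\Lambda$. Give value $1/p$ to each link and value 1 to each free edge. By Lemma 4.1, for every $i$ this vector is an average of $p$ subgraphs that are $k$-outconnected from $r_i$. So it is feasible for $P(R,k)$, and its cost is $m/p$.

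For the first claim, take a prime $p\ge q$ and $\Lambda=\mathbb Z_p^2$. Let the paths of $D_i$ traverse the lines of slope $i$. A set serving every $i$ contains $q$ lines of different slopes, so it has at least $qp-\binom q2$ elements. The fractional cost is $p$. Now let $p$ grow.

For the second claim, put $L=\lceil\log_2q\rceil$ and $p=q$. Let $\Lambda$ consist of $L$ groups of $q$ elements, so that $m=qL$ and $(q+1)m+q^2\le k$. For each $i$, permute every group independently and uniformly at random. The $j$th path of $D_i$ visits the $j$th element of each group.

Fix $F$ with $|F|\le m/4$. By the inequality of the arithmetic and geometric means, $F$ contains the interior of a given path with probability at most $4^{-L}$. So it serves $i$ with probability at most $q4^{-L}\le2^{-L}$, and it serves every $i$ with probability at most $2^{-m}$. There are fewer than $2^m$ such sets $F$. Hence for some choice of the permutations the optimum exceeds $qL/4$, while the fractional cost is $L$. □

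**4.3. Hardness of approximation.** Fix a label cover instance and an integer $L\ge5$. A *chain* is a sequence $C=(e_1,\dots,e_L)\in\mathcal E^L$. Its *view* in layer $j$, for $1\le j\le L$, is

$$(j;\ e_1'',\dots,e_j'',\ e_{j+1}',\dots,e_L').$$

A *thread* of $C$ is a sequence $\alpha_1,\dots,\alpha_L$ of *labels* in $\Sigma^L$, where for $j\geq2$ the label $\alpha_j$ is obtained from $\alpha_{j-1}$ by applying $\pi_{e_j}$ to coordinate $j$.

Suppose that each view is given a list of labels. A thread of $C$ is *listed* in layer $j$ if $\alpha_j$ is on the list of the view of $C$ in that layer. A chain is *bad* if one of its threads is listed in at least two layers.

**Lemma 4.3.** *If the label cover instance has value at most $\eta$ and every list has at most $T$ labels, then the fraction of bad chains is at most $L^2T^2\eta/2$.*

*Proof.* Fix layers $i<j$, and fix all edges of the chain except $e_j$. The view in layer $i$ is then determined by $e_j'$, and the view in layer $j$ by $e_j''$. Label each vertex by the $j$th coordinate of a random member of the corresponding list, or arbitrarily if that list is empty. In any thread, $\pi_{e_j}$ maps coordinate $j$ of $\alpha_i$ to coordinate $j$ of $\alpha_j$. So if some thread is listed in both layers, then $e_j$ is satisfied with probability at least $1/T^2$. The fraction of such edges $e_j$ is therefore at most $T^2\eta$. Average over the other edges, and sum over the pairs of layers. □

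We now build an instance of the $q$-path problem. Let $p$ be the least prime that is at least $\max\{q,|\mathcal E|^L\}$. For each view $v$, number the chains having that view as $0,\dots,d_v-1$.

A *slot* is a tuple $\sigma=(C,j,g,h)$, where $C$ is a chain, $j$ is a layer, and $g,h\in\mathbb Z_p$. Let $S=L|\mathcal E|^Lp^2$ be the number of slots. The *view* of $\sigma$ is the view $v$ of $C$ in layer $j$. For $1\le i\le q$, the *$i$th member* of $\sigma$ is the chain with view $v$ whose number is

$$((g+ih)\bmod p)\bmod d_v .$$

A uniformly random slot has two properties.

(i) Given its view, its $q$ members are pairwise independent.

(ii) For every $i$, every layer $j$ and every chain $C'$, the probability that its layer is $j$ and its $i$th member is $C'$ is positive and at most $2/(L|\mathcal E|^L)$.

Property (i) holds because the values $g+ih$ are pairwise independent. For (ii), the view $v$ has probability $d_v/(L|\mathcal E|^L)$. Given $v$, each of its chains is the $i$th member with positive probability at most $\lceil p/d_v\rceil/p\le2/d_v$.

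The elements are the pairs $(\sigma,\alpha)$, where $\sigma$ is a slot and $\alpha\in\Sigma^L$. To define $D_i$, sort the slots by their $i$th member and then by layer, breaking ties arbitrarily. There are arcs from $s$ to all elements of the first slot, and from all elements of the last slot to $t$. For consecutive slots $\sigma,\sigma'$, there is an arc from $(\sigma,\alpha)$ to $(\sigma',\alpha')$ in each of the following cases.

- The slots have different $i$th members.
- They have the same $i$th member and the same layer, and $\alpha'=\alpha$.
- They have the same $i$th member $(e_1,\dots,e_L)$ and layers $j-1$ and $j$, and $\alpha'$ is obtained from $\alpha$ by applying $\pi_{e_j}$ to coordinate $j$.

Thus an $s$–$t$ path of $D_i$ amounts to a choice of one thread for every chain. It uses exactly one element of each slot.

**Lemma 4.4.** *If the label cover instance has value 1, then some set of $S$ elements serves every $i$. If its value is at most $\eta=1/(q^2L^5)$, then every set serving every $i$ has at least $(1-4/L)\,qS$ elements.*

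*Proof.* A labelling that satisfies all edges gives each view a label, coordinate by coordinate. Along each chain these labels form a thread. Taking from each slot the element with the label of its view proves the first claim.

For the second claim, let $F$ serve every $i$, and choose a path of each $D_i$ with interior in $F$. Let $\beta_i(\sigma)$ be the label that path $i$ uses in slot $\sigma$. It depends only on the view and the $i$th member of $\sigma$. Now let $\sigma$ be a random slot. Put $\alpha$ on the list of the view $v$ if

$$\sum_{i=1}^q\Pr[\beta_i(\sigma)=\alpha\mid\sigma\text{ has view }v]\ \ge\ 1/L .$$

Each list has at most $qL$ labels. By Lemma 4.3, the fraction of bad chains is at most $1/(2L)$.

Fix $i$. If a chain is not bad, then the thread that path $i$ chooses for it is listed in at most one layer. So these threads are listed in at most a $3/(2L)$ fraction of all pairs of a chain and a layer. By (ii), the label $\beta_i(\sigma)$ is on the list of the view of $\sigma$ with probability at most $3/L$.

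Next, condition on the view and on $\beta_i(\sigma)=\alpha$, where $\alpha$ is not on its list. By (i) and the definition of the lists, the probability that $\beta_{i'}(\sigma)=\alpha$ for some $i'\ne i$ is less than $1/L$.

Hence at least $(1-4/L)S$ elements of path $i$ lie on none of the other paths. Summing over $i$ gives the bound. □

**Theorem 4.5.** *The following hold for the mincost $(q,k)$-OC problem in graphs and in digraphs, with $k$ part of the input. They hold even if all costs are 0 or 1, the edges of cost zero form a subgraph that is $(k-1)$-outconnected from every root, and $n\ge6k^2$.*

(a) *For every fixed $q\ge2$ and $\epsilon>0$, approximation within $q-\epsilon$ is NP-hard.*

(b) *If $q$ is part of the input, then for every fixed $0<\epsilon<1$ no polynomial-time algorithm has guarantee $2^{(\log n)^{1-\epsilon}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

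*Proof.* Apply Theorem 2.4 with $\eta=1/(q^2L^5)$ to a formula of size $N$. Then apply the construction above, followed by that of Section 4.1 with $k=(q+1)m+q^2$. The running time, and hence $n$, is $N^{O(L\log(qL))}$. By Lemmas 4.1 and 4.4, the optimum is at most $S$ if the formula is satisfiable, and at least $(1-4/L)\,qS$ otherwise.

For (a), take a constant $L>\max\{4,4q/\epsilon\}$. The reduction is then polynomial.

For (b), take $L=8$ and $q=2^{\lceil(\log N)^b\rceil}$, where the constant $b$ satisfies $(b+1)(1-\epsilon)<b$. Then $\log n=O((\log N)^{b+1})$, and the gap $q/2$ exceeds $2^{(\log n)^{1-\epsilon}}$ for large $N$. □

Together with Theorem 2.1, part (a) shows that, unless $\mathrm P=\mathrm{NP}$, the best polynomial-time guarantee for a fixed number $q\geq 2$ of roots is exactly $q$ in digraphs, and that the threshold in graphs lies between $q$ and $2q$.
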